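# Top-K Identification with Expert Rankings in Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage recommender, $N$ experts each rank the $M$ items of one category, and an aggregator must find the $K$ best items overall from noisy feedback. The fixed-budget algorithm of Chowdhury et al. [2023] does this in $MN-1$ adaptive phases. We determine the worst-case budget when only $B$ batches are allowed, up to factors polynomial in $B$ and in the logarithm of the number of items.

Let $h$ bound a complexity measure that counts one gap per list. For $M\le K\le MN/2$, $h\ge 32MN$ and error probability $\delta\le 1/8$, the optimal budget is $\rho\,h\ln(1/\delta)$, where $\rho$ solves an explicit recursion in $B,M,N,\delta$. Knowing the cutoff value that separates the top $K$ from the rest does not help.

This changes when list lengths differ. We also find the optimal budget for selecting the top half of two ranked lists and $N$ unranked items, for small $\delta$ and large $h$. With five batches, an unknown cutoff can cost a polynomial factor. Our algorithm is not claimed to be computationally efficient.

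## 1 INTRODUCTION

A recommendation platform often receives one ranked list per category and merges the lists into a short slate. Chowdhury et al. [2023] model this as a bandit problem in which the order of the mean rewards inside each list is known. The answer is then determined by at most $2N$ boundary items: the last selected and the first unselected item of each list. Their Ordered SAR algorithm accepts items from the tops of lists and rejects them from the bottoms, one per phase. Its error analysis involves only the phases in which a boundary item is decided.

Each phase must wait for the feedback of the previous one, so $MN-1$ phases may be impractical. We ask how far this number can be reduced while the budget still depends only on the boundary. The learner must discover both which lists come close to the cutoff and where each list crosses it. These two tasks use batches at different rates, and they interact through the unknown cutoff.

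**Contributions.**

1. For lists of equal length and $M\le K\le MN/2$, we prove a lower bound for every $B$ and every $\delta\le1/8$ (Theorem 1).
2. We match it, for $h\ge32MN$, up to factors polynomial in $B$ and $\log(MN)$ (Theorem 2, Corollary 3). Thus $\lceil\log_2 MN\rceil$ batches give polylogarithmic overhead, and $\Omega(\log M/\log\log MN)$ batches are needed for this at every such confidence level.
3. For two ranked lists together with unranked items, we prove matching bounds for top-half selection at small $\delta$ and large $h$ (Theorem 5). They separate top-$K$ identification polynomially from identification with a known cutoff.

**Related work.** Bubeck et al. [2013] introduced SAR for unranked arms, and Carpentier and Locatelli [2016] proved fixed-budget lower bounds without a batch limit. Frederickson and Johnson [1982] treat noiseless selection from sorted lists. A single list with a known cutoff is the setting of noisy binary search [Karp and Kleinberg, 2007] and monotone thresholding [Cheshire et al., 2021].

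Limited adaptivity for $n$ unranked arms was studied by Agarwal et al. [2017]. Tao et al. [2019] show that overhead $\alpha$ needs $\Omega(\log n/(\log\log n+\log\alpha))$ rounds at constant error, and Karpov and Zhang [2020] give batched algorithms with overhead about $n^{1/B}$. Jin et al. [2023] and Tuynman and Degenne [2025] consider fixed confidence. Zhang et al. [2027] study batched inspection of noiseless labels.

We borrow three ideas. Nested levels of arms come from Tao et al. [2019]. Viewing error exponents as a game in which nature picks each batch's empirical means is due to Komiyama et al. [2022]. Hiding the relevant block of arms behind an unknown count comes from the collaborative lower bound of Karpov et al. [2020].

## 2 PROBLEM SETTING

There are $n$ items split into lists. Rewards lie in $[0,1]$, all samples are independent, and the means $\mu(a)$ are non-increasing down each list. We assume that the $K$-th and $(K+1)$-th largest means differ. Their midpoint is the *cutoff* $\theta_\mu$, and $S_\mu$ is the set of the $K$ items above it.

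The gap of list $i$ is $\Delta_i=\min_{a\in\text{list }i}|\mu(a)-\theta_\mu|$, which is attained at a boundary item. With the gaps sorted as $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$, define
$$H(\mu)=\max_k \frac{k}{\Delta_{(k)}^2},\qquad \mathcal I_h=\{\mu:H(\mu)\le h\}.$$
This is the complexity of Bubeck et al. [2013] with lists counted in place of items. It is at most four times theirs, and can be smaller by a factor of order $M$.

A *$B$-batch algorithm* decides before each batch how often to sample each item, using earlier batches and a random seed. It takes at most $T$ samples in total and then outputs a set. Let $T^*$ be the least budget with which some $B$-batch algorithm outputs $S_\mu$ with probability at least $1-\delta$ on every instance in $\mathcal I_h$.

We write $\approx$ for equality up to factors polynomial in $B$ and $\log n$. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$

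## 3 LOWER BOUND

Let there be $N\ge2$ lists of length $M$, and put $\Lambda=\lceil\ln(1/\delta)\rceil$. For $\rho\ge1$, define
$$v_{-1}=v_0=1,\qquad v_{t+1}=\rho\,v_t\cdot\min\{\Lambda,\ \max\{1,v_{t-1}/M\}\}.\tag{1}$$
The value $v_B$ is continuous and strictly increasing in $\rho$. From now on, $\rho$ is the solution of $v_B=MN$.

**Theorem 1.** *Let $M\le K\le MN/2$, $h\ge32N$ and $\delta\le1/8$. Then*
$$T^*\ge 10^{-7}B^{-2}\,\rho\,h\,\Lambda .$$
*This holds even for Bernoulli means in $[1/4,3/4]$ with the cutoff known to be $1/2$.*

Informally, $v_t$ is the number of candidate items that $t$ batches can resolve. Searching inside one list gains a factor $\rho$ per batch. While many lists remain candidates, a misleading batch must misrepresent about $v_{t-1}/M$ of them at once. This is less likely, so the learner gains that additional factor, up to $\Lambda$.

## 4 A MATCHING ALGORITHM

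For later use, we allow the lists to form one or two *groups*. All lists of group $g$ have the same length $M_g$.

**Schedules.** A *schedule of rate $r\ge1$* consists of numbers $c_1,\dots,c_B$ with $c_B=1$ and, for each group, reals $u_s\ge1$ and integers $k_s\ge1$ for $0\le s<B$. Each group must satisfy:

- **(S1)** For $1\le s\le B$: $(k_{s-1}-1)M_g<c_s$ and $u_{s-1}\le r\,k_{s-1}c_s$.
- **(S2)** For $0\le s<B$: either $u_s$ is at least the number of items in the group, or $s\ge1$, $c_s\le u_s$ and $u_{s-1}\le r\,u_sk_s$.

Fix an integer $\Lambda$ that is either at least every $k_s$ or at least $n$. Put $L=(1+\ln n)^2$.

**Scores.** For an instance $\nu$ and an item $a$, let $J_\nu(a)$ be the items of its list from $a$ to the boundary, on the same side of the cutoff as $a$ and including $a$. Define
$$\sigma_\nu(a)=h\max_{\text{intervals }I\subseteq J_\nu(a)}\frac1{|I|}\Big(\sum_{a'\in I}|\nu(a')-\theta_\nu|\Big)^2 .$$
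For positive weights $w$ and $x\in\mathbb R^n$, let
$$|x|_{i,w}=\max_{\text{intervals }I\text{ of list }i}\sqrt{\frac{\min_{a\in I}w(a)}{|I|}}\;\Big|\sum_{a\in I}x(a)\Big| .$$
Let $\|x\|_w^2$ be the largest sum of $|x|_{i,w}^2$ over at most $\Lambda$ lists. Then $\|\cdot\|_w$ is a seminorm.

**Algorithm 1.** Let $m=(T-Bn)/(44BL)$, $\mathcal C_0=\mathcal I_h$, and $w_1=1/u_0$ on each group. For $s=1,\dots,B$:

1. Sample each item $\lceil m\,w_s(a)\rceil$ times. Let $\hat\mu_s$ be the empirical means of this batch.
2. Set $\mathcal C_s=\{\nu\in\mathcal C_{s-1}:h\|\nu-\hat\mu_s\|_{w_s}^2\le1/(32r)\}$. Stop if it is empty.
3. If $s<B$, pick $\nu^+,\nu^-$ in the compact set $\mathcal C_s$ with the largest and the smallest cutoff. On a group with at most $u_s$ items, set $w_{s+1}=1/u_s$. On any other group, set
$$w_{s+1}(a)=\frac{\mathbf 1\{a\in U\}}{u_s}+\frac4{\sigma_{\nu^+}(a)}+\frac4{\sigma_{\nu^-}(a)} .$$

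Output $S_\nu$ for any $\nu\in\mathcal C_B$.

To define $U$, say that a list is *$u$-covered by $w$ for $\nu$* if $w(a)\ge1/\max\{u,\sigma_\nu(a)\}$ for all its items. Then $U$ consists of the group's items that lie in $S_{\nu^+}\triangle S_{\nu^-}$, or in a list that fails to be $u_{s-1}$-covered by $w_s$ for $\nu^+$ or for $\nu^-$.

**Theorem 2.** *For any schedule, any $T>Bn$ and any $\mu\in\mathcal I_h$, Algorithm 1 uses at most $T$ samples and errs with probability at most*
$$B(2n^2)^\Lambda\exp\Big(-\frac{T-Bn}{1408\,BL\,r\,h}\Big).$$

**Corollary 3.** *For $N$ lists of length $M$, with $M\le K\le MN/2$, $h\ge32MN$ and $\delta\le1/8$,*
$$T^*\approx\rho\,h\ln(1/\delta),$$
*whether or not the cutoff is known. We always have $\max\{M^{1/B},(MN)^{1/B}/\Lambda\}\le\rho\le(MN)^{1/B}$. If $\Lambda\ge\sqrt N$, then*
$$\rho=\min_{1\le j\le B}\big(NM^{F_j}\big)^{1/(F_{j+2}-1+(B-j)F_j)}.\tag{2}$$

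For example, four batches cost $(MN)^{1/4}$ at constant error. For small $\delta$ they cost $\min\{(MN)^{1/4},(M^2N)^{1/6},(M^3N)^{1/7}\}$.

Guessing the complexity, as in Karpov et al. [2020], removes the need to know $h$.

**Proposition 4.** *For any schedule, there is a $B$-batch algorithm that is not given $h$ and has the following guarantee. On each $\mu$, with $j=\lceil\log_2H(\mu)\rceil$, its error is at most $j$ times the bound of Theorem 2 for $h=2^j$ and budget $T/(2j^2)$.*

## 5 LISTS OF UNEQUAL LENGTH

Now take two ranked lists of length $M$ and $N\ge2$ unranked items, that is, lists of length one. Thus $n=2M+N$. Put $f_t(j)=(t+1)F_{j+2}-1$ and
$$\rho_{\rm known}=\max\{M^{1/B},\,N^{1/f_0(B)}\},$$
$$\rho_{\rm mix}=\max\Big\{\rho_{\rm known},\ \max_{3\le t\le B-1}\min\{M^{1/t},\,N^{1/f_t(B-t)}\}\Big\}.$$

**Theorem 5.** *Let $K=\lfloor n/2\rfloor$, $h\ge768n$ and $\delta\le e^{-n}$. Then $T^*\approx\rho_{\rm mix}\,h\ln(1/\delta)$. If the algorithm is told the cutoff, the optimal budget is $\approx\rho_{\rm known}\,h\ln(1/\delta)$.*

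For $B=5$, $M=x^4$ and $N=x^9$, we get $\rho_{\rm mix}=x$ and $\rho_{\rm known}=x^{4/5}$. With a known cutoff, the two groups can be handled in parallel. Without it, the learner may have to count the good unranked items before it knows which part of the ranked lists to search.

## 6 CONCLUSION

Up to logarithmic factors in the budget, logarithmically many batches can replace the $MN-1$ phases of Ordered SAR. Recursion (1) gives the cost of using fewer. We leave open the remaining factors in $B$ and $\log n$, an efficient implementation, and the optimal budget for arbitrary list lengths.

## A PROOFS

### A.1 BUDGET LOWER BOUND OF THEOREM 1

We begin with a change of measure. Let $\omega$ be a hidden random variable, and let $y,y^1,\dots,y^B\in\mathbb R^n$ be functions of it. Under $P$, samples are Bernoulli with means $\frac12+\gamma y$. Under $Q$, those of batch $s$ have means $\frac12+\gamma y^s$. All means lie in $[1/4,3/4]$. If $T_s(a)$ is the number of samples of $a$ in batch $s$, the *cost* of the first $t$ batches is
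$$C_t=6\gamma^2\sum_{s\le t}\sum_aT_s(a)\,(y^s(a)-y(a))^2 .$$

**Lemma A.1.** *If an event $E$ is determined by $\omega$, the seed and the first $t$ batches, and $C_t\le c$ on $E$, then $Q(E)^2\le e^cP(E)$.*

*Proof.* For one sample with mean $p$ under $P$ and $q$ under $Q$, the likelihood ratio has second moment $1+(q-p)^2/(p(1-p))\le e^{6(q-p)^2}$ under $P$. Since $T_s$ is fixed before batch $s$, the ratio $R_t$ of the first $t$ batches satisfies $\mathbb E_P[R_t^2e^{-C_t}]\le1$. Apply Cauchy–Schwarz to $Q(E)=\mathbb E_P[R_t\mathbf 1_E]$. ∎

**Parameters.** Let $M'$, $\Lambda'$ and $r$ be the largest powers of two not exceeding $M$, $\Lambda$ and $\max\{1,\rho/10\}$. Let $v'_t$ follow (1) with $M',\Lambda',r$ in place of $M,\Lambda,\rho$. If $r=1$, all $v'_t$ equal 1. Otherwise induction gives $v'_t\le v_t/10$ for $t\ge1$.

Put $u_s=v'_{B-s}$ and $p_s=\max\{1,u_s/M'\}$. These are non-increasing powers of two, with
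$$u_{s-1}=r\,u_s\min\{\Lambda',p_{s+1}\},\qquad p_0\le\max\{1,N/5\}.$$
Let $\gamma=\sqrt{2/h}$ and $D=64B^2$. We first show that the worst-case error is at least $e^{-11\Lambda}$ whenever
$$\gamma^2DT/r\le\Lambda'/10.\tag{3}$$

**Instances.** Reserve $\lceil K/M\rceil-1$ lists, and give the value $y=\sqrt N$ to $K-M$ of their items, forming prefixes. At least $\lfloor N/2\rfloor+1\ge2p_0$ lists remain. From them, fix a set $\mathcal P_0$ of $p_0$ disjoint pairs of lists. The variable $\omega$ has three independent parts:

- a uniformly random chain $\mathcal P_0\supseteq\dots\supseteq\mathcal P_B$ with $|\mathcal P_s|=p_s$;
- a uniform position $j^*\in\{1,\dots,M'\}$;
- a uniform sign $\xi$.

All items of a pair in $\mathcal P_s\setminus\mathcal P_{s+1}$ have value $-\sqrt{p_s}$. Call the one pair in $\mathcal P_B$ *special*. Its first list has value $+1$ before position $j^*$, value $\xi$ at $j^*$, and value $-1$ afterwards. Its second list is the *mirror* of the first, that is, the first list reversed and negated. All other items have value $-\sqrt N$.

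The lists are sorted, exactly $K$ values are positive, and the cutoff of $\frac12+\gamma y$ is $\frac12$. For each $x>0$, at most $2x$ lists contain a value whose square is at most $x$. Hence $H\le2/\gamma^2=h$. The means lie in $[1/4,3/4]$ because $h\ge32N$.

**The arrays $y^s$.** Let $I_s$ be the dyadic interval of length $\min\{M',u_s\}$ containing $j^*$, and let $\omega_s=(\mathcal P_0,\dots,\mathcal P_s,I_s)$. We obtain $y^s$ from $y$ as follows.

- If $p_s>1$, give all items of pairs in $\mathcal P_s$ the value $-\sqrt{p_s}$. This changes only pairs in $\mathcal P_{s+1}$, by at most $2\sqrt{p_s}$ per item.
- If $p_s=1$, give the value 0 to the positions $I_s$ of the first special list and to their mirror images.

In both cases $y^s$ is a function of $\omega_s$. Let $b\le B-1$ be the least $s\ge0$ with $p_{s+1}\le\Lambda'$. For every $s>b$ and every item $a$,
$$\mathbb E\big[(y^s(a)-y(a))^2\mid\omega_{s-1}\big]\le4/r.\tag{4}$$
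Indeed, the left side is at most $4p_s\,p_{s+1}/p_{s-1}=4/r$ in the first case, and at most $u_s/u_{s-1}=1/r$ in the second.

We let $Q$ use $y^{\max\{s,b\}}$ in batch $s$.

**The first $b$ batches.** Suppose $b\ge1$. Then $r\ge2$, and $p_{t+1}\le p_t/2$ for $t\le b$. Let $Y_s$ count the samples of the special pair in the first $s$ batches. For $1\le s\le b$, let $E_s$ be the event that $s$ is the first index with $Y_s>DT/p_{s-1}$.

For $t<b$, let $P_t$ be the law that uses $y^b$, except that the special pair has value $-\sqrt{p_t}$. Given the resulting array, the special pair is uniform among the $p_t-p_{t+1}+1\ge p_t/2$ pairs of that value. Its expected number of samples is therefore at most $2T/p_t$, and so $P_{s-1}(E_s)\le2/D$.

The event $E_s$ is decided before the samples of batch $s$ are drawn. On $E_s$, the cost of the first $s-1$ batches between $Q$ and $P_{s-1}$ is zero if $s=1$. Otherwise, by (3), it is at most
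$$6\gamma^2p_{s-1}\frac{DT}{p_{s-2}}=\frac{6\gamma^2DT}{r\Lambda'}<\ln2 .$$
Lemma A.1 gives $Q(E_s)\le2/\sqrt D=1/(4B)$.

Call a pair in $\mathcal P_b$ *light* if it gets at most $DT/p_{b-1}$ samples in the first $b$ batches. By a union bound, the special pair is light with $Q$-probability at least $3/4$. Given $\omega_b$, the seed and these batches, it is uniform in $\mathcal P_b$. So, with probability at least $1/2$, at least half of $\mathcal P_b$ is light.

Let $G$ be the event that this happens and that all pairs of $\mathcal P_{b+1}$ are light. Then
$$Q(G)\ge\frac12\binom{p_b/2}{p_{b+1}}\Big/\binom{p_b}{p_{b+1}}\ge\frac12(2e)^{-\Lambda}.$$
On $G$, we have $C_b\le6\gamma^2\cdot4p_b\cdot p_{b+1}DT/p_{b-1}=24\gamma^2DT/r$. If $b=0$, let $G$ be the sure event.

**The remaining batches.** Under $Q$, for $s>b$, the history before batch $s$ depends on $\omega$ only through $\omega_{s-1}$. Condition on this history, on $\omega_{s-1}$ and on $G$.

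- If $s\ge b+2$ or $b=0$, then $G$ adds no information, so (4) still holds.
- If $s=b+1\ge2$, the set $\mathcal P_{b+1}$ becomes a uniform subset of the light pairs. The probabilities behind (4) at most double.

Hence $\mathbb E_Q[C_B-C_b\mid G]\le48\gamma^2T/r$. By Markov's inequality and (3), with conditional probability at least $3/4$,
$$C_B\le(24D+192)\gamma^2T/r\le2.7\Lambda.$$

Under $Q$, the sign $\xi$ is independent of $\omega_B$, $G$ and the output jointly. Flipping $\xi$ changes the correct answer, so the algorithm errs with conditional probability at least $1/2$. Lemma A.1 now gives
$$P(\text{error})\ge(Q(G)/4)^2e^{-2.7\Lambda}\ge e^{-11\Lambda}.$$

Since $r\ge\rho/20$ and $\Lambda'\ge\Lambda/2$, condition (3) holds for $T\le\rho h\Lambda/(51200B^2)$.

Finally, take an algorithm with error at most $\delta\le1/8$, run 101 copies in parallel, and output the majority answer. The error is at most $(4\delta)^{101/2}\le\delta^{101/6}<e^{-11\Lambda}$, because $\Lambda\le1.5\ln(1/\delta)$. Hence $101\,T^*>\rho h\Lambda/(51200B^2)$. ∎

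### A.2 PROBABILITY OF ERROR OF ALGORITHM 1

Let $\nu\in\mathcal I_h$, and let $a$ lie in the list with the $\ell$-th smallest gap. Then $\sigma_\nu(a)\ge h|J_\nu(a)|\Delta_{(\ell)}^2\ge\ell\,|J_\nu(a)|$. Each list has at most two items with a given value of $|J_\nu(a)|$. Therefore
$$\sigma_\nu(a)\ge1,\qquad\sum_a1/\sigma_\nu(a)\le2L.\tag{5}$$

Let $\nu'$ be any other instance. Call $a$ a *witness* for $(\nu,\nu')$ if both conditions below hold.

- Either $a\in S_\nu$ and $\theta_\nu\ge\theta_{\nu'}$, or $a\notin S_\nu$ and $\theta_\nu\le\theta_{\nu'}$.
- Either $a\in S_\nu\triangle S_{\nu'}$, or $\sigma_{\nu'}(a)\le\sigma_\nu(a)/4$.

**Observation A.2.** *Suppose $h\|\nu-\nu'\|_w^2\le1/(8r)$. Take at most $\Lambda$ witnesses in distinct lists, each list being $u$-covered by $w$ for $\nu$. Then their scores $\sigma_\nu$ sum to at most $u/(2r)$.*

*Proof.* Consider a witness $a\in S_\nu$ in list $i$; the case $a\notin S_\nu$ is symmetric. Let $I$ attain $\sigma=\sigma_\nu(a)$. Then
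$$\sqrt{\sigma|I|/h}=\sum_{a'\in I}(\nu(a')-\theta_\nu)\le\sum_{a'\in I}(\nu-\nu')(a')+\sum_{a'\in I}(\nu'(a')-\theta_{\nu'})_+ .$$
If $a\notin S_{\nu'}$, the last sum is zero, since $I$ lies at or below $a$. Otherwise $I\cap S_{\nu'}$ is empty or a subinterval of $J_{\nu'}(a)$, so the last sum is at most half the left side.

Every $a'\in I$ has $\sigma_\nu(a')\le\sigma$, and hence $w(a')\ge1/\max\{u,\sigma\}$. It follows that
$$h\,|\nu-\nu'|_{i,w}^2\ge\frac{\sigma}{4\max\{u,\sigma\}}.$$
The left side is at most $1/8$, so the maximum equals $u$. Summing over the witnesses finishes the proof. ∎

By the triangle inequality, any two members of $\mathcal C_s$ satisfy the hypothesis with $w=w_s$. We prove the following statement by induction. It holds for any data on which the algorithm has not stopped.

> **(I$_s$)** For every $\nu\in\mathcal C_s$, each group has at most $k_s-1$ lists that are not $u_s$-covered by $w_{s+1}$ for $\nu$.

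It is immediate for a group that receives the constant weight $1/u_s$, and thus for $s=0$. Assume (I$_{s-1}$).

**Step 1: the surviving answers are close.** Take $\nu,\nu'\in\mathcal C_s$ with $\theta_\nu\ge\theta_{\nu'}$. Fix a group and write $k=k_{s-1}$. Let $d_i$ count the items of $S_\nu\setminus S_{\nu'}$ in list $i$. If $d_i>0$, the highest of them is a witness $a_i$ with $|J_\nu(a_i)|=d_i$. If list $i$ has the $\ell$-th smallest $\nu$-gap in its group, then $d_i\le\sigma_\nu(a_i)/\ell$.

Set aside the uncovered lists and those with $\ell<k$. By (S1), they contribute less than $2c_s$ to $\sum_i d_i$. Among the other lists, Observation A.2 and (S1) show that the $k$ largest witness scores sum to at most $u_{s-1}/(2r)\le kc_s/2$. These lists contribute at most $c_s/2$. Each further score is at most $c_s/2$, so the remaining lists contribute at most $(c_s/2)(1+\ln n)$.

Each group thus contributes at most $3Lc_s$. Since $|S_\nu|=|S_{\nu'}|$,
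$$|S_\nu\triangle S_{\nu'}|\le12Lc_s.\tag{6}$$

For $s=B$, condition (S1) forces $k=1$ and $u_{B-1}\le r$. Every list is then covered, and any witness would have score at most $1/2$, contradicting (5). Hence all members of $\mathcal C_B$ have the same top set.

**Step 2: coverage.** Let $s<B$, and consider a group with more than $u_s$ items. Suppose that one of its lists is not $u_s$-covered by $w_{s+1}$ for some $\nu\in\mathcal C_s$. By the definition of $w_{s+1}$, this list has an item $a\notin U$ with
$$\sigma_{\nu^+}(a),\ \sigma_{\nu^-}(a)>4\max\{u_s,\sigma_\nu(a)\}.$$
Since $a\notin U$, the list is $u_{s-1}$-covered by $w_s$ for both $\nu^+$ and $\nu^-$. Moreover, either $a\in S_{\nu^+}$ or $a\notin S_{\nu^-}$. In the first case $a$ is a witness for $(\nu^+,\nu)$, and in the second for $(\nu^-,\nu)$.

If there were $k_s$ such lists, $\lceil k_s/2\rceil$ of them would fall in the same case. Their scores would sum to more than $2u_sk_s$. But Observation A.2 and (S2) bound this sum by $u_{s-1}/(2r)\le u_sk_s/2$. This proves (I$_s$).

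**Step 3: the budget.** In such a group, (6), (I$_{s-1}$), (S1) and (S2) give $|U|\le12Lc_s+2c_s\le14Lu_s$. With (5), the total weight of a batch is at most $28L+16L=44L$. Each batch therefore takes at most $n+44Lm=T/B$ samples.

**Step 4: the true instance survives.** Condition on the past before batch $s$. For an interval $I$, Hoeffding's lemma shows that
$$Z_I=\sqrt{\frac{m\min_{a\in I}w_s(a)}{|I|}}\ \sum_{a\in I}(\hat\mu_s-\mu)(a)$$
is sub-Gaussian with variance proxy $1/4$. Hence $\mathbb E\,e^{Z_I^2}\le\sqrt2$.

Intervals in distinct lists give independent variables, and there are at most $n^{2\Lambda}$ nonempty sets of at most $\Lambda$ intervals. Markov's inequality and a union bound give
$$\Pr\Big(h\|\hat\mu_s-\mu\|_{w_s}^2>\frac1{32r}\Big)\le(2n^2)^\Lambda e^{-m/(32rh)}.\tag{7}$$
If none of these $B$ events occurs, then $\mu\in\mathcal C_B$, and the output is $S_\mu$ by Step 1. This proves Theorem 2. ∎

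### A.3 PROOFS OF COROLLARY 3 AND PROPOSITION 4

**Corollary 3.** Take one group, with $r=\rho$, $u_s=c_s=v_{B-s}$ and $k_s=\min\{\Lambda,\lceil u_{s+1}/M\rceil\}$. Then $(k_{s-1}-1)M<u_s$. By (1), $u_{s-1}\le\rho u_sk_s\le\rho u_sk_{s-1}$, and $u_0=MN$. So this is a schedule, and Theorem 2 gives
$$T^*\le Bn+1408\,BL\,\rho h\Lambda\ln(2eBn^2).$$
Since $h\ge n$, this matches Theorem 1.

The bounds on $\rho$ follow from $\rho^B\le v_B\le(\rho\Lambda)^B$, and from the fact that $\rho^B<M$ would give $v_B=\rho^B<MN$.

For (2), first drop the cap $\Lambda$ from (1). Put $z_t=\ln(v_t/M)$ and $\lambda=\ln\rho$, so that $z_{t+1}=\lambda+z_t+\max\{0,z_{t-1}\}$. For $0\le q<B$, replace the maximum by 0 when $t-1\le q$, and by $z_{t-1}$ otherwise. Each replacement gives a lower bound on $z_B$. One of them is exact, since $z_t$ is non-decreasing and $z_0\le0$.

In the modified sequence, $z_t=t\lambda-\ln M$ for $t\le q+2$. After that, $z_t+\lambda$ obeys the Fibonacci recurrence. Thus $z_{q+j}+\lambda=F_j(q\lambda-\ln M)+F_{j+2}\lambda$. Setting $q=B-j$ gives
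$$\ln N=\max_{1\le j\le B}\big\{(F_{j+2}-1+(B-j)F_j)\lambda-F_j\ln M\big\},$$
which is (2). Finally, $MN=v_B\ge v_{B-2}^2/M$, so $v_{B-2}/M\le\sqrt N$. The cap is therefore inactive when $\Lambda\ge\sqrt N$. ∎

**Proposition 4.** For $i=1,2,\dots$, run a copy of Algorithm 1 with $h=2^i$ and budget $T/(2i^2)$, as long as this budget exceeds $Bn$. The copies run in parallel. Return the answer of the first copy whose set $\mathcal C_B$ is nonempty. If copy $j$ is not run, the claimed bound is trivial.

Inequality (7) does not require $\mu\in\mathcal I_h$. So, outside an event of the stated probability, none of the events in (7) occurs in a copy $i\le j$. Copy $j$ then retains $\mu$.

Suppose that a copy $i\le j$ retains some $\nu$ with $S_\nu\ne S_\mu$. Both set differences are nonempty, so there is a witness for $(\nu,\mu)$. In the last batch all lists are $u_{B-1}$-covered for $\nu$, with $u_{B-1}\le r$. By Observation A.2 the witness has score at most $1/2$, contradicting (5). ∎

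### A.4 LOWER BOUNDS OF THEOREM 5

Apply Theorem 1 to the two long lists alone, and to the unranked items alone. In each case, give the other group means 1 and 0 so that $K$ items lie above the cutoff $1/2$. The added lists have gap $1/2$, so $H\le h$ still holds. With the bounds on $\rho$ in Corollary 3, this proves the lower bound with $\rho_{\rm known}$, even for a known cutoff.

Now fix $3\le t\le B-1$. Put $b=B-t$ and $r=\lfloor\min\{M^{1/t},(N/2)^{1/f_t(b)}\}\rfloor$. It remains to show $T^*=\Omega(rh\ln(1/\delta))$, and we may assume $r\ge2$. For $0\le s\le b+1$, let $p_s=r^{f_t(b-s)}$. Then
$$p_b=p_{b+1}=r^t,\qquad p_{s-1}=r\,p_sp_{s+1},\qquad p_0\le N/2.$$

**Long lists.** The first list begins with $M-r^t$ items of value $4\sqrt N$. The second ends with $M-r^t$ items of value $-4\sqrt N$. In each list, the other $r^t$ items form $r$ consecutive blocks of length $\ell=r^{t-1}$, and block $q$ has value $-2q$.

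Choose a uniform block $q^*$, a uniform position $j^*$ inside it, and a uniform sign $\xi$. In block $q^*$ of the first list, add $+1$ before $j^*$, add $\xi$ at $j^*$, and add $-1$ afterwards. Add the mirror of this pattern to block $q^*$ of the second list. Both lists remain sorted.

**Unranked items.** Form $\lfloor N/2\rfloor$ pairs, and give a leftover item the value $-4\sqrt N$. Fix a set $\mathcal P_0$ of $p_0$ pairs. Independently of the choices above, draw a uniform chain $\mathcal P_0\supseteq\dots\supseteq\mathcal P_b=\mathcal P_{b+1}$ with $|\mathcal P_s|=p_s$.

- A pair outside $\mathcal P_0$ has values $(4\sqrt N,-4\sqrt N)$.
- A pair in $\mathcal P_s\setminus\mathcal P_{s+1}$ has values $(4\sqrt{p_s},-4\sqrt{p_s})$.
- Of the $2r^t$ items in $\mathcal P_b$, the first $2r^t-(2q^*-1)\ell$ have value $4\sqrt{p_b}$. The rest have value $-4\sqrt{p_b}$.

The long lists have $M-r^t+(2q^*-1)\ell$ values above $-2q^*$. The unranked items have $\lfloor N/2\rfloor+r^t-(2q^*-1)\ell$. The total is $K$, so the cutoff of $y$ is $-2q^*$.

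Since $2q^*\le2r\le2\sqrt{p_b}$, an unranked item of value $\pm4\sqrt x$ is at distance at least $2\sqrt x$ from the cutoff. So for $x\ge1$, at most $2+x/2\le3x$ lists have squared gap at most $x$. With $\gamma=\sqrt{3/h}$, the instance $\frac12+\gamma y$ lies in $\mathcal I_h$ and has means in $[1/4,3/4]$.

**The arrays $y^s$.** For $s\le b$, let $\omega_s=(\mathcal P_0,\dots,\mathcal P_s)$. In $y^s$, every pair of $\mathcal P_s$ has values $(4\sqrt{p_s},-4\sqrt{p_s})$, and the pattern in block $q^*$ is removed. Given $\omega_{s-1}$, the expected squared change is at most $64p_sp_{s+1}/p_{s-1}=64/r$ for an unranked item. It is at most $1/r$ for an item of a long list.

For $s>b$, let $I_s$ be the $r$-adic interval of length $r^{B-s}$ in block $q^*$ that contains $j^*$, and let $\omega_s=(\omega_b,q^*,I_s)$. Now $y^s$ equals $y$, except that the pattern is removed on $I_s$ and on its mirror image. Given $\omega_{s-1}$, the expected squared change is at most $1/r$.

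Each $y^s$ is a function of $\omega_s$. Hence, under $Q$, the counts $T_s$ depend on $\omega$ only through $\omega_{s-1}$, and $\mathbb E_QC_B\le384\gamma^2T/r$. No $y^s$ depends on $\xi$, so $Q(\text{error})\ge1/2$. Markov's inequality and Lemma A.1 give
$$P(\text{error})\ge\tfrac1{16}\exp\big(-4608\,T/(rh)\big).$$
Since $\ln(1/\delta)\ge n\ge16$, we conclude that $T^*=\Omega(rh\ln(1/\delta))$. ∎

### A.5 UPPER BOUNDS OF THEOREM 5

**Known cutoff.** Replace each sample $X$ by $(X+1-\theta)/2$. This moves the cutoff to $1/2$ and halves the gaps. Treat the two groups separately and in parallel, adding to each list a simulated reversed copy with complemented rewards.

This gives two top-half problems with equal list lengths and complexity at most $8h$. One has four lists of length $M$, and the other has $2N$ lists of length one. Their solutions identify the items above $\theta$. The upper bound of A.3, with error $\delta/2$ for each problem, gives the claim.

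**Unknown cutoff.** By Theorem 2 with $\Lambda=n\le\ln(1/\delta)$, it suffices to give a schedule of rate $r=\lceil2\rho_{\rm mix}\rceil$. We index it by $\tau=B-s$, the number of batches left. In this indexing:

- (S1) reads $(k(\tau+1)-1)M_g<c(\tau)$ and $u(\tau+1)\le r\,k(\tau+1)c(\tau)$.
- The second option in (S2) reads $c(\tau)\le u(\tau)$ and $u(\tau+1)\le r\,u(\tau)k(\tau)$.

Let $t$ be the largest integer with $r^t<2M$. Since $r^B\ge2M$, we have $0\le t\le B-1$. For the long lists, take $u(\tau)=r^\tau$ and $k(\tau)=1$. Both conditions hold for them provided $c(\tau)\ge r^\tau$ for all $\tau$, with equality for $\tau\le t$. The two choices of $c$ below have this property.

*Case $t\le2$.* For the unranked items, take $u(\tau)=c(\tau)=r^{f_0(\tau)}$ and $k(\tau)=r^{f_0(\tau-1)}$. Note that $f_0(\tau)=\tau$ for $\tau\le2$. Conditions (S1) and (S2) follow from $f_0(\tau+1)=f_0(\tau)+f_0(\tau-1)+1$ and $u(B)\ge N$.

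*Case $t\ge3$.* Here $\rho_{\rm mix}^t\le(r/2)^t<M$, so the definition of $\rho_{\rm mix}$ gives $N\le r^{f_t(B-t)}$. For the unranked items, take the following exponents of $r$.

| $\tau$ | $\log_r u(\tau)$ | $\log_r k(\tau)$ | $\log_r c(\tau)$ |
|---|---|---|---|
| $\tau\le t-2$ | $\tau$ | $0$ | $\tau$ |
| $t-1$ | $t-1$ | $1$ | $t-1$ |
| $t$ | $t+1$ | $t-1$ | $t$ |
| $t+j,\ j\ge1$ | $f_t(j)$ | $f_t(j-1)$ | $f_t(j)$ |

We have $f_t(0)=t$, $f_t(1)=2t+1$ and $f_t(j+1)=f_t(j)+f_t(j-1)+1$. Therefore $u(\tau+1)=r\,u(\tau)k(\tau)$ and $c(\tau)\le u(\tau)$ for every $\tau$, and $u(B)\ge N$. This is (S2).

Since $t\ge3$, the table also gives $k(\tau+1)\le c(\tau)$ and $u(\tau+1)\le r\,k(\tau+1)c(\tau)$ for every $\tau$. This is (S1), and Theorem 5 follows. ∎
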